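# Robust Linear Optimization: When a linear program captures the full benefit of distributional information

Claude

*Autonomous unpublished manuscript*

***Abstract*— Robust formulations keep an uncertain linear program (LP) linear, but they only bound the probability of violating a constraint. We ask when an LP can enforce that probability itself. Take a constraint with $n$ independent, bounded coefficients whose densities are symmetric and log-concave. For any $\epsilon\le1/2$ and fixed $\delta>0$, we construct an LP of size $n(\log n)^{O(1)}(\log 1/\epsilon)^{O(1)}$ that admits every decision with violation probability at most $(1-\delta)\epsilon$ and none with violation probability above $\epsilon$. The size is quasi-polynomial in $1/\delta$. We then drop symmetry and log-concavity, and let the coefficients share a density of bounded variation on an interval. LPs of nearly linear size exist for every $\delta$ and every $\epsilon$ below a threshold independent of $n$ if and only if, near each end of its range, the density does not rise toward that end. Here the constants depend on the density, $\epsilon$ and $\delta$. When the condition fails, there are arbitrarily small $\epsilon$ at which no convex formulation is arbitrarily accurate and the exact problem is NP-hard. We apply the results to inventory control with random yields.**

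***Index Terms*— Robust optimization, Chance constraints, Extended formulations, Inventory control.**

## I. Introduction

Much of the appeal of robust linear optimization is that protection against uncertain data can be bought without leaving *linear programming (LP)*. When the distributions of the data are known, the natural target is a *chance constraint*, which caps the violation probability at $\epsilon$. This paper studies how close an LP can come to that target.

Soyster [2] protects against every realization. Bertsimas and Sim [3] protect against a budget of deviations, using $O(n)$ extra variables for a row with $n$ random elements. Paschalidis and Kang [1] showed that known distributions justify much smaller budgets, which they calibrate with Chernoff bounds. Nemirovski and Shapiro [4] impose the Chernoff bound directly as a convex constraint. All these methods are conservative: already in the Gaussian limit, the Chernoff bound overstates the risk by a factor of order $\sqrt{\log(1/\epsilon)}$. Sampling methods [5], [6] use at least order $1/\epsilon$ scenarios, and the asymptotically exact version [6] has a binary variable for each. Normal approximations [7] carry an error that depends on the decision.

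Exact results are scarce. For Gaussian data the chance constraint is a second-order cone, which a small LP approximates [8]. For symmetric log-concave data it is convex, as Lagoa, Li and Sznaier [9] showed using the geometry of floating bodies [10], but in general it has no closed form. Convexity at small $\epsilon$ is also known for elliptical and separable models [11], [12].

Our starting point is the program of [1], which is to exploit known distributions while keeping the problem linear. For independent symmetric log-concave data, we show that an LP of nearly linear size recovers all but an arbitrarily small part of the benefit. For densities of bounded variation and small $\epsilon$, we determine exactly when this is possible. Of the three distributions tested in [1], the triangle and the uniform admit such LPs and the reverse-triangle does not. We know of no earlier LP with these guarantees, even for uniform coefficients.

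Several tools are borrowed. The correction to the Chernoff bound is the one studied by Bahadur and Ranga Rao [13]. Summarizing a sum by its large terms and a few moments follows Daskalakis and Papadimitriou [14], and De [15] uses related decompositions for stochastic knapsack problems. The passage from a dynamic program to an LP is due to Martin, Rardin and Campbell [16]. The third-derivative bound in Lemma III.1 appears in Bubeck and Eldan [17].

Section II states the results. Section III constructs the LP, and Section IV settles when it exists. Section V treats inventory control, and Section VI concludes.

## II. Robust Linear Optimization

### A. Data Uncertainty and Exact Problem

Let $X$ be a polyhedron, and let the uncertain elements of each row $(a_i,b_i)$ be independent and bounded. The *exact problem* is

$$z(\epsilon)=\max\{c\cdot x:\ x\in X,\ P[a_i\cdot x>b_i]\le\epsilon\ \ \forall i\}.\tag{1}$$

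Rescale each uncertain element to $[0,1]$. A row then reads $\pi(x,t)\le\epsilon$, where $\pi(x,t)=P[x\cdot\eta>t]$ and $(x,t)$ now denotes an affine function of the decisions. The components of $\eta\in[0,1]^n$ are independent, with densities $f_j$. Put

$$q_\epsilon(x)=\min\{t:\pi(x,t)\le\epsilon\},\qquad \mathcal C_\epsilon=\{(x,t):t\ge q_\epsilon(x)\}.$$

A *$\delta$-formulation* is a linear system, with auxiliary variables, whose projection $\mathcal P$ on $(x,t)$ satisfies

$$\mathcal C_{(1-\delta)\epsilon}\subseteq\mathcal P\subseteq\mathcal C_\epsilon.\tag{2}$$

Its *size* is its number of variables and constraints. Using one for each row turns (1) into an LP whose solutions are feasible for (1) and whose value is at least $z((1-\delta)\epsilon)$. We consider two alternative assumptions.

**Assumption A** *Each $f_j$ is log-concave and symmetric about $1/2$.*

**Assumption B** *There are $a\in(0,1/2)$, $V<\infty$ and a positive function $\rho$ such that each $f_j$, extended by zero to $\mathbb R$, has total variation at most $V$, is nondecreasing on $(-\infty,a)$, is nonincreasing on $(1-a,\infty)$, and satisfies $\min\{f_j(u),f_j(1-u)\}\ge\rho(u)$ for $0<u<a$.*

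Assumption B allows skewness, several modes, gaps in the support and arbitrarily irregular decay at the ends. Every histogram satisfies it.

### B. Main Results

Throughout, $0<\delta\le1/2$ and $L=\log(2/\epsilon)$.

**Theorem II.1** *Let Assumption A hold, with $D$ distinct densities, and let $0<\epsilon\le1/2$. There is a $\delta$-formulation of size at most*

$$nL^{C}\left(\frac{M\log(2nL)}{\delta}\right)^{C\log(1/\delta)},\qquad M=\min\{DL,\ \exp(\delta^{-C})\},$$

*where $C$ is an absolute constant.*

For fixed $\delta$ this is nearly linear in $n$ and polynomial in $\log(1/\epsilon)$. For all $\delta$ it is $(nL/\delta)^{O(\log(1/\delta))}$.

**Theorem II.2** *Under Assumption B there is $\epsilon_0=\epsilon_0(a,V,\rho)>0$ such that the following holds for all $n$ and all $0<\epsilon\le\epsilon_0$. The cone $\mathcal C_\epsilon$ is convex, and it has a $\delta$-formulation of size at most $Cn(\log 2n)^C$, where $C$ depends only on $a,V,\rho,\epsilon,\delta$.*

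**Theorem II.3** *Let all $\eta_j$ have the same density $f$, with $0$ and $1$ in its support. Suppose that no version of $f$ is both nondecreasing near $0$ and nonincreasing near $1$. Then there are arbitrarily small rational $\epsilon$ such that:*

*(a) for $n=3$ and some $\delta>0$, no convex set satisfies (2);*

*(b) deciding feasibility of (1) is NP-hard, even with three random elements per row.*

A density of bounded variation, rescaled to have range $[0,1]$, falls under exactly one of Theorems II.2 and II.3.

### C. Exponential Tilting

We write $c,C$ for positive constants, $|\cdot|$ for the Euclidean norm and $E[Y;A]=E[Y1_A]$. Let $\Lambda_j(y)=\log Ee^{y\eta_j}$ and $m_j=\Lambda_j'$. For $y\in\mathbb R^n$, let $P_y$ be the product law with densities $e^{y_jz-\Lambda_j(y_j)}f_j(z)$. Define

$$\beta_j=y_jm_j(y_j),\quad h_j=\beta_j-\Lambda_j(y_j),\quad W_j=y_j(\eta_j-m_j(y_j)),\quad \sigma_j^2=y_j^2\Lambda_j''(y_j),$$

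and let $\beta,h,W,\sigma^2$ be their sums over $j$. Each $h_j$ is nonnegative and increases as $y_j$ moves away from $0$. Under $P_y$, the sum $W$ is centered with variance $\sigma^2$. Since $dP/dP_y=e^{-h-W}$,

$$p(y):=\pi(y,\beta(y))=e^{-h(y)}\Psi(y),\qquad\Psi(y)=E_y[e^{-W};W>0].\tag{3}$$

The factor $e^{-h}$ is the solution-dependent bound of [1], and $\Psi$ is what that bound gives away.

**Lemma II.4** *If $\zeta$ has a density of total variation at most $U$, then $\operatorname{Var}\zeta\ge c/U^2$ and $|Ee^{i\xi\zeta}|\le(1+c\xi^2/U^2)^{-1/2}$.*

*Proof:* The density $g$ is at most $U$, which gives the variance bound. Integration by parts gives $|Ee^{i\xi\zeta}|\le U/|\xi|$, which suffices for $|\xi|\ge2U$. The function $g_0(z)=\min\{g(z),g(z+1/U)\}$ has mass at least $1/2$, and $g(z)\ge\frac12(g_0(z)+g_0(z-1/U))$. Hence $|Ee^{i\xi\zeta}|\le1-\frac12(1-\cos(\xi/2U))$ for $|\xi|\le2U$. ∎

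For an affine function $Y$ of a random vector, with gradient $v$, put $\|Y\|^2=(EY)^2+|v|^2$.

**Lemma II.5** *Let $\zeta_j\in[0,1]$ be independent, with densities of total variation at most $U$. For $x\neq0$ let $S=x\cdot(\zeta-E\zeta)$, $s^2=\operatorname{Var}S$ and $N=|x|^2/\max_jx_j^2$. For affine $Y$, let $Q$ be the density of the measure $E[Y^2;S\in dr]$.*

*(a) $Q\le CU^3\|Y\|^2/|x|$.*

*(b) If $N\ge\max\{N_0,U^{20}\}$, with $N_0$ an absolute constant, and $\operatorname{Cov}(Y,S)=0$, then $Q(0)\ge EY^2/(3s)$ and $|Q'(0)|\le EY^2/s^2$.*

*Proof:* Scale so that $\max|x_j|=1$. Let $Z_j=\zeta_j-E\zeta_j$, $\varphi_j(u)=Ee^{iuZ_j}$ and $\Phi(\xi)=E[Y^2e^{i\xi S}]$. On expanding $Y^2$, each term keeps all but at most two of the factors $\varphi_j(\xi x_j)$. Use $|EZ_je^{iuZ_j}|\le|u|$, Lemma II.4 and $1+\lambda x_j^2\ge(1+\lambda)^{x_j^2}$ for $\lambda\ge0$. This gives

$$|\Phi(\xi)|\le2\|Y\|^2(1+N\xi^2)(1+c\xi^2/U^2)^{-(N-2)/2}.\tag{4}$$

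For $N\ge6$, integrating (4) proves (a). For $N<6$, condition on all coordinates except one with $|x_j|=1$.

For (b), first let $|\xi|\le N^{-2/5}$. Then

$$\Phi(\xi)=\prod_j\varphi_j(\xi x_j)\Big[\big(EY+\textstyle\sum_jv_jA_j\big)^2+\sum_jv_j^2B_j\Big].$$

Here, at $u=\xi x_j$, we have $A_j=E[Z_je^{iuZ_j}]/\varphi_j=iu\operatorname{Var}Z_j+O(u^2)$ and $B_j=E[Z_j^2e^{iuZ_j}]/\varphi_j-A_j^2=\operatorname{Var}Z_j+O(|u|)$. The covariance condition gives $\sum v_jA_j=O(\xi^2\sqrt N|v|)$. Also $\prod\varphi_j=\exp(-s^2\xi^2/2+O(N|\xi|^3))$ and $\|Y\|^2\le CU^2EY^2$. Therefore

$$\Phi(\xi)=e^{-s^2\xi^2/2}\,EY^2\,(1+O(N^{-1/10})).$$

By (4), the remaining $\xi$ contribute at most $N^Ce^{-cN^{1/10}}EY^2$ to $\int(1+|\xi|)|\Phi|$. Since $cN^{9/10}\le s^2\le N$, Fourier inversion gives $Q(0)=(1+o(1))EY^2/(s\sqrt{2\pi})$ and $Q'(0)=o(EY^2/s^2)$ as $N\to\infty$. ∎

**Lemma II.6** *Under Assumption B, with constants depending on $a,V,\rho$:*

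*(a) the density of $\eta_j$ tilted by $y$ has total variation at most $C(1+|y|)$;*

*(b) for $y\ge0$ and $u>0$ it gives mass at most $C_ue^{-yu/2}$ to $[0,1-u]$, so $m_j(y)\to1$ uniformly in $j$ as $y\to\infty$;*

*(c) there is $\kappa\in(0,1]$ with $m_j(0)-m_j(-y)\ge\kappa(m_j(y)-m_j(0))$ for $y\ge0$;*

*(d) for every $T\ge1$ there is $\epsilon(T)>0$ such that, for $x\ne0$ and $\epsilon\le\epsilon(T)$, the unique $\theta$ with $E_{\theta x}[x\cdot\eta]=q_\epsilon(x)$ satisfies $\theta|x|>T$.*

*Proof:* (a) By reflection take $y\ge0$. The positive part of $df_j$ lives on $[0,1-a]$, and $e^{\Lambda_j(y)}\ge ce^{y(1-a)}$. So the tilted density has positive variation at most $y+C$.

(b) Use $e^{\Lambda_j(y)}\ge e^{y(1-u/2)}P[\eta_j\ge1-u/2]$.

(c) We have $m_j(y)-m_j(0)\le\min\{y,1\}$, while $m_j'\ge c$ on $[-1,0]$ by (a) and Lemma II.4.

(d) Suppose $\theta|x|\le T$, and put $y=\max\{\theta,0\}x$. Under $P_y$, the sum $x\cdot\eta$ has variance at least $c_T|x|^2$ and fourth central moment at most $4|x|^4$. It therefore exceeds its mean, and hence $q_\epsilon(x)$, with probability at least $c_T'$. Since $\Lambda_j''\le1/4$, we have $E(dP_y/dP)^2\le e^{T^2/4}$. Cauchy–Schwarz gives $\epsilon\ge c_T'^2e^{-T^2/4}$. ∎

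## III. A Linear Formulation

We approximate (3) by a function of a short summary of $y$, compute the summary on a tree, and take a convex hull. The construction covers two settings.

- Under Assumption A, constants are absolute. The cone $\mathcal C_\epsilon$ is convex for $\epsilon\le1/2$ by [9].
- Under Assumption B, we take $\epsilon\le\epsilon_0\le\epsilon(1)$, and constants depend on $a,V,\rho,\epsilon$. Convexity is proved independently in Section IV.

### A. Estimates on the Tilted Laws

Let $s_j^2=\operatorname{Var}\eta_j$. Under Assumption B, parts (b)–(e) below are asserted for tilts in a fixed bounded interval. By (a), that interval can be chosen to contain every tilt used in this section.

**Lemma III.1** *(a) $\sigma_j\ge c\min\{s_j|y_j|,1\}$. Hence $h_j\ge c\min\{s_j^2y_j^2,1\}$ and $h_j\ge c\log(s_j|y_j|)$.*

*(b) $|\Lambda_j^{(r)}|\le r!(B^2\Lambda_j'')^{r/2}$ for $r\ge2$ and a constant $B\ge1$. In particular $(\Lambda_j'')^{-1/2}$ is $C$-Lipschitz. Under $P_y$, the density of $W_j$ has total variation at most $C/\sigma_j$, and the density of $W$ is at most $C/\sigma$.*

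*(c) $\sigma_j\le C(1+h_j)$ and $\sigma\le C(1+h)$.*

*(d) If $y\neq0$ and $p(y)=(1-\delta/2)\epsilon$, then $h\le L$, $\sigma\ge c\delta$ and $\Psi\ge c/L$.*

*(e) Suppose $y,\tilde y\ne0$, $|h-\tilde h|\le\tau\le c$, and the tilted laws of $W$ and $\tilde W$ are within Kolmogorov distance $\tau$. Then $|p(y)-p(\tilde y)|\le C\sqrt\tau\max\{p(y),\epsilon\}$.*

*Proof:* *Assumption A.* Tilting and summation preserve log-concavity. A log-concave density with mean $0$ and variance $1$ is at most $1$, is at least $c$ on $[-c,c]$, and has $r$th absolute moment at most $(Cr)^r$ [18, Sec. 5]. Its moment generating function is thus within $1/2$ of $1$ on a fixed complex disc. Cauchy's estimates and unimodality give (b). The Lipschitz property and $h_j'=\sigma_j^2/y_j$ give (a).

Likewise, $s(\theta)=\operatorname{Var}_{\theta y}(y\cdot\eta)^{-1/2}$ is $C$-Lipschitz, with $s(1)=1/\sigma$. So $h=\int_0^1\theta s(\theta)^{-2}d\theta\ge c\sigma^2/(1+\sigma)$. This gives (c), the first bound being the case $n=1$.

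The lower bound on the density gives $\Psi\ge c/(1+\sigma)$. If $\sigma\le c$, then $s(\theta)$ is within a factor $2$ of $1/\sigma$ on $[0,1]$. In that case $\beta$ exceeds the center of symmetry of $y\cdot\eta$ by at most $4\sigma^2$, and $p(y)\ge1/2-8\sigma$. These facts and (3) prove (d).

In (e), Chebyshev's inequality and the density bound make $\sigma$ and $\tilde\sigma$ comparable. By log-concavity, both densities are $C/\sigma^2$-Lipschitz on $[0,c\sigma]$. Let $\Delta(w)$ be the difference between the masses they give to $(0,w]$, so that $|\Delta|\le2\tau$. The mean value theorem on intervals of length $\sigma\sqrt\tau$ gives $|\Delta'|\le C\sqrt\tau/\sigma$ on $[0,c\sigma]$. Hence $|\Delta(w)|\le C\sqrt\tau\min\{w/\sigma,1\}$ for all $w\ge0$, and

$$|\Psi-\tilde\Psi|=\Big|\int_0^\infty e^{-w}\Delta(w)\,dw\Big|\le C\sqrt\tau\,\Psi.$$

Now apply (3).

*Assumption B.* Lemmas II.4 and II.6(a) give $\Lambda_j''\ge c(1+|y_j|)^{-2}$, and hence (a). For bounded tilts, $|\eta_j-m_j|\le1\le C(\Lambda_j'')^{1/2}$ and $\sigma_j^2\le Ch_j$. Together with Lemmas II.5(a) and II.6(a), this gives (b) and (c). Part (d) follows from $\Psi\ge p$ and Lemma II.6(d). Part (e) follows from $|\Psi-\tilde\Psi|\le2\tau$, since constants may depend on $\epsilon$. ∎

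### B. Rounding to a Grid

Let $\gamma=(\delta/L)^{C_1}$ and $\tau=\delta^{C_1}$, with $C_1$ a large constant. Let $G_j$ consist of those points

$$\pm\gamma(1+\gamma)^k/(s_j\sqrt n),\qquad k=0,1,\dots,$$

at which $h_j\le L+1$. By Lemma III.1, $|G_j|\le C(L+\log(n/\gamma))/\gamma$, and $c\gamma/\sqrt n\le\sigma_j\le CL$ on $G_j$.

**Lemma III.2** *Every $x\neq0$ has a positive multiple $y$ for which there is a random $y'\in\prod_jG_j$ with*

$$Ey'=y,\qquad E\beta(y')\le q_{(1-\delta)\epsilon}(y),$$

*such that $h(y')\le L+1$ and $p(y')\le(1-0.4\delta)\epsilon$ always hold.*

*Proof:* The quantile $q_{(1-\delta/2)\epsilon}(x)$ exceeds $E[x\cdot\eta]$, by symmetry or by Lemma II.6(d). So some positive multiple $y$ has $p(y)=(1-\delta/2)\epsilon$. Then $c\delta\le\sigma\le CL$.

Round each $y_j$, without bias, to an endpoint of the cell of the untruncated grid that contains it. Let $d_j$ be the length of that cell times $\Lambda_j''(y_j)^{1/2}$. Then $d_j\le\gamma\sigma_j+C\gamma/\sqrt n$, so $\sum d_j^2\le C\gamma^2L^2$. By Lemma III.1(b), $\Lambda_j''$ varies by a bounded factor on the cell. Since $h_j'=y_j\Lambda_j''$ and $\beta_j''=2\Lambda_j''+y_j\Lambda_j'''$, we obtain

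$$|h(y')-h(y)|+\sum_j|y_j'|\,|m_j(y_j')-m_j(y_j)|\le C\sum_jd_j(\sigma_j+d_j)\le C\gamma L^2,$$

$$E\beta(y')-\beta(y)\le C\sum_jd_j^2(1+\sigma_j)\le C\gamma^2L^3.$$

In particular $h(y')\le L+1$, so $y'\in\prod G_j$.

Fix $y'$ and write $y'\cdot\eta-\beta(y')=W+Z$, where

$$Z=(y'-y)\cdot(\eta-m(y))-y'\cdot(m(y')-m(y)).$$

Then $E_yZ^2\le C\gamma^2L^4$, and $E_ye^{2|Z|}\le C$ by Lemma III.1(b). Split according to whether $|Z|\le\sqrt\gamma$ and use Cauchy–Schwarz:

$$|p(y')-p(y)|\le e^{-h(y)}E_y[e^{|Z|};|W|\le|Z|]\le CLp(y)\big(\sqrt\gamma/\delta+\gamma L^4\big)^{1/2}\le\delta p(y)/10.$$

Finally, for $u\ge0$,

$$\pi(y,\beta(y)+u)\ge p(y)-Ce^{-h}u/\sigma\ge p(y)(1-CLu/\delta).$$

At $u=C\gamma^2L^3$ this exceeds $(1-\delta)\epsilon$. So $E\beta(y')\le q_{(1-\delta)\epsilon}(y)$. ∎

### C. Summaries and the Linear Program

Let $K=\lceil C_2\log(1/\tau)\rceil$, with $C_2$ a large constant. We may assume $n>K$, by first adding copies of a coordinate and fixing their weights at zero.

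A *labeling* of $y\in\prod G_j$ consists of a power of two $u$ and a set of $K$ *head* indices with $\sigma_j\ge u$, such that all other, *tail*, indices have $\sigma_j\le2u$. Every $y$ has one, obtained from its $K$th largest $\sigma_j$.

*Heads.* Partition the pairs $(j,y_j)$ into classes within which the tilted laws of $W_j$ are at Kolmogorov distance at most $\tau/K$. There are two ways to do so.

- Record $f_j$ and $y_j$.
- Record the power of two $\omega$ nearest $\sigma_j$. Also record the distribution function of $W_j/\omega$, to precision $\tau'=c\tau/K$, at the multiples of $\tau'$ in $[-1/\tau',1/\tau']$. This suffices by the density bound and Chebyshev's inequality.

The better choice gives at most $(M\log(2nL)/\delta)^C$ classes.

*Tails.* For a tail index define $k_{rj}=y_j^r\Lambda_j^{(r)}(y_j)/(r!(4B)^ru^{r-2})$. Lemma III.1(b) gives $|k_{rj}|\le2^{-r}\sigma_j^2$. The *tail statistics* are the positive numbers $\sigma_j^2$ and $\sigma_j^2+k_{rj}$ for $3\le r\le K$. They are set to zero for head indices.

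*States.* Place the indices at the leaves of a balanced binary tree. The *state* of a node records $u$, the multiset of head classes below it, and rounded sums of the tail statistics and of the $h_j$. A parent requires its children to have the same $u$. It merges their multisets and adds their stored sums.

At every node, each nonzero sum is rounded up to a power of $1+c\tau/\log2n$. For $h$ we use $1+c\tau/(L\log2n)$ instead. States with more than $K$ heads, or with stored $h$ above $L+2$, are discarded. The root must have exactly $K$ heads.

At the root, the stored tail sums have relative error at most $\tau$, and the stored $h$ has absolute error at most $\tau$. So no labeled $y$ with $h(y)\le L+1$ is discarded. All nonzero sums lie between $c\gamma^2/n$ and $CnL^2$. Each node therefore has at most

$$\Sigma=L\,(M\log(2nL)/\delta)^{CK}$$

states.

**Lemma III.3** *If labeled vectors $y,\tilde y$ have the same root state, then $|p(y)-p(\tilde y)|\le(\delta/10)\max\{p(y),\epsilon\}$.*

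*Proof:* Write the two tilted sums as $A+T$ and $\tilde A+\tilde T$, head plus tail. Replacing $\tilde A$ by $A$ costs at most $\tau$ in Kolmogorov distance. What remains is at most

$$\int|\varphi_A(\xi)|\,|\varphi_T(\xi)-\varphi_{\tilde T}(\xi)|\,\frac{d\xi}{|\xi|},\tag{5}$$

where $\varphi$ denotes a characteristic function. Let $v=\operatorname{Var}T$ and $k_r=\sum_{\text{tail}}k_{rj}$. For $|\xi|\le c_0/u$, with $c_0$ a small constant,

$$\log\varphi_T(\xi)=-\frac{v\xi^2}2+(4B\xi)^2\sum_{r\ge3}i^rk_r(4Bu\xi)^{r-2},$$

and the second term has modulus at most $v\xi^2/4$. The same holds for $\tilde T$. Equality of states gives $|v-\tilde v|\le C\tau v$ and $|k_r-\tilde k_r|\le C\tau v$ for $r\le K$. Hence

$$|\varphi_T-\varphi_{\tilde T}|\le C(\tau+2^{-K})\,v\xi^2e^{-v\xi^2/8},$$

and this range contributes $C(\tau+2^{-K})$ to (5).

For $|\xi|>c_0/u$, Lemma II.4 gives $|\varphi_A|\le(1+cu^2\xi^2)^{-K/2}$. This range contributes $Ce^{-cK}$. The total distance is at most $C\tau$, and Lemma III.1(e) applies. ∎

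*Proof of Theorem II.1 and of the size bound in Theorem II.2:* For each reachable root state, choose one labeled vector $\tilde y$ that reaches it. *Accept* the state if $p(\tilde y)\le(1-\delta/5)\epsilon$. By Lemma III.3, every vector with an accepted state has $p\le\epsilon$, and every $y'$ from Lemma III.2 has an accepted state.

A *move* at a leaf $j$ is a choice of $g\in G_j$, of $u$, and of a label (head or tail) consistent with $u$. A move at an internal node is a compatible pair of child states. At the root, allow only moves that produce an accepted state. Introduce a variable $\lambda_e\ge0$ for each move $e$. For each non-root node $\nu$ and state $s$, impose

$$\sum_{e\text{ at }\nu\text{ producing }s}\lambda_e=\sum_{e\text{ at the parent using }s\text{ for }\nu}\lambda_e.$$

With $g_e$ the grid point of a leaf move, also impose

$$x_j=\sum_{e\text{ at leaf }j}\lambda_eg_e,\qquad t\ge\sum_j\sum_{e\text{ at leaf }j}\lambda_e\beta_j(g_e).$$

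The size is $O(n(\Sigma^2+\Sigma\max_j|G_j|))$, which is the claimed bound.

The projection $\mathcal P$ is the cone generated by $(0,1)$ and the points $(y,\beta(y))$ with accepted states. Indeed, each such point gives a solution. Conversely, scale a nonzero $\lambda$ to have total weight one at the root. Sample moves from the root downward, each in proportion to $\lambda$ among the moves producing the required state. Every move $e$ is then used with probability $\lambda_e$, and the resulting vector is accepted.

All generators lie in the convex cone $\mathcal C_\epsilon$, so $\mathcal P\subseteq\mathcal C_\epsilon$. Averaging $(y',\beta(y'))$ in Lemma III.2 gives $\mathcal C_{(1-\delta)\epsilon}\subseteq\mathcal P$. ∎

## IV. When a Linear Formulation Exists

We now prove the convexity claim of Theorem II.2, and then Theorem II.3. In Subsections A–C, Assumption B holds and constants depend only on $a,V,\rho$.

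### A. A Second-Order Criterion

Let $S=x\cdot\eta$. For affine $Y$, let $g^S$, $G_Y^S$ and $Q_Y^S$ be the densities of the measures $P[S\in dr]$, $E[Y;S\in dr]$ and $E[Y^2;S\in dr]$.

Suppose $x$ has at least three nonzero entries. Since $z^kf_j(z)$ has bounded variation, the Fourier transforms of these measures are $O(|\xi|^{-3})$, locally uniformly in $x$. Differentiating the inversion formula shows that $\pi$ is $C^2$ there. Its first two derivatives in a direction $(v,t_1)$ are $G_Y^S(t)$ and $-(Q_Y^S)'(t)$, where $Y=v\cdot\eta-t_1$.

**Proposition IV.1** *There is $\epsilon_0>0$ such that, for all such $x$, all $\epsilon\le\epsilon_0$ and $t=q_\epsilon(x)$, we have $g^S(t)>0$ and*

$$G_Y^S(t)=0\ \Longrightarrow\ (Q_Y^S)'(t)\le0.\tag{6}$$

This implies convexity. By the implicit function theorem, $\partial_v^2q_\epsilon=-(Q_Y^S)'(t)/g^S(t)\ge0$, where $t_1=\partial_vq_\epsilon$. We may add coordinates so that $n\ge4$. Every segment is then a limit of segments on which three entries stay nonzero. Since $q_\epsilon$ is $1$-Lipschitz in the $\ell_1$ norm, it is convex.

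To prove the proposition, reflect, reorder and scale so that $1=x_1\ge x_2\ge\dots\ge0$. Adding a multiple of $S-t$ to $Y$ preserves $G_Y^S(t)=0$ and the value of $(Q_Y^S)'(t)$. Let $\theta_0$ solve $E_{\theta_0x}S=t$. By Lemma II.6(d), we may assume $\theta_0|x|>T$ for as large a constant $T$ as we like.

*The Gaussian regime.* Suppose $|x|^2\ge C_3(1+\theta_0)^{20}$, with $C_3$ large. Make $Y$ uncorrelated with $S$ under $P_{\theta_0x}$. Let $s^2$ be the tilted variance of $S$, and let $\tilde Q$ be the tilted analogue of $Q^S_Y$. Then $Q_Y^S(r)$ is a positive constant times $e^{-\theta_0r}\tilde Q(r)$, and Lemma II.5(b) gives

$$\tilde Q'(t)-\theta_0\tilde Q(t)\le E_{\theta_0x}[Y^2]\,\big(1/s^2-\theta_0/(3s)\big).$$

Since $s\ge c|x|/(1+\theta_0)$, we have $\theta_0s\ge3$ once $C_3$ and $T$ are large. This proves (6). Taking $Y=1$ in Lemma II.5(b) gives $g^S(t)>0$.

*The edge regime.* Otherwise $T^2<C_3(1+\theta_0)^{22}$, so $\theta_0$ is as large as we like. The tilt then pushes $\eta_1$ into the region where its density is monotone. Below, $o(1)$ is uniform as $\theta_0\to\infty$.

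Let $\bar x=(x_2,\dots,x_n)$, $R=S-\eta_1$, $r_0=t-1$ and $\mu(\theta)=E_{\theta x}R$. Lemma II.6(b) gives

$$\mu(0)\le\mu(\theta_0)=r_0+o(1).$$

Subtract a multiple of $S-t$ so that $Y$ does not involve $\eta_1$. Write $g,G_Y,Q_Y$ for the densities defined with $R$ in place of $S$. They are continuous, because $R$ has at least two nonzero terms. Let $F(u)=f_1(1-u)$, taken right-continuous. The measure $dF$ lives on $[0,1]$, is nonnegative on $[0,a)$, and has total variation at most $V$. Convolution gives

$$G_Y^S(t)=\int F(u)G_Y(r_0+u)\,du,\qquad-(Q_Y^S)'(t)=\int Q_Y(r_0+u)\,dF(u).\tag{7}$$

If $R\le r_0+a$ almost surely, only $[0,a)$ contributes, and (6) holds. In that case $g^S(t)=EF(R-r_0)>0$, because $P[R>r_0]\ge\epsilon$. So assume $P[R>r_0+a]>0$.

### B. Bounds on the Weighted Density

Put $\alpha=a/10$, $k=\lceil200/a\rceil$ and $d=\kappa\alpha/(4k)$. Let $\Delta=\alpha d$ if $x_2\ge d$, and $\Delta=\alpha$ otherwise. Define $\theta>\theta_0$ by $\mu(\theta)=r_0+\Delta$, and put

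$$H=\exp\Big(-\sum_{j\ge2}h_j(\theta x_j)\Big)\le1.$$

Write $A\lesssim B$ for $A\le\theta^CB$. We have $|\bar x|\lesssim1$ by the definition of the regime. Also $|\bar x|\gtrsim1$, since

$$\Delta/2\le\mu(\theta)-\mu(0)\le\theta|\bar x|^2/4.$$

A tilt $\theta'x$ with $|\theta'|\le\theta$ moves the mean of $\eta_j$ by at most $\theta x_j$. Therefore, up to $\lesssim$, the norm $\|\cdot\|$ is the same under $P$, under such a tilt, and under any product law on the cube that differs from such a tilt in at most $k$ coordinates.

**Lemma IV.2** *Let $Z$ be affine in $\eta_2,\dots,\eta_n$, with gradient orthogonal to $\bar x$. Then*

$$Q_Z(r_0+u)\lesssim He^{\theta(\Delta-u)}\|Z\|^2\quad\text{for all }u,\tag{8}$$

$$Q_Z(r_0+u)\gtrsim He^{-\alpha\theta}\|Z\|^2\quad\text{for }0\le u\le\Delta/2.\tag{9}$$

*Proof:* Tilting by $\theta x$ and applying Lemma II.5(a) gives (8).

For (9), let $r=r_0+u$. We set aside a few coordinates and use them to steer $R$ exactly to $r$. We will choose a set $J$ of at most $k$ indices, a center $z^*$, a constant $b>0$, and $|\theta'|\le\theta$. Let $P^*$ be the product law under which $\eta_j$ is uniform on $[z^*-b,z^*+b]$ for $j\in J$, and is tilted by $\theta'x_j$ for the other $j\ge2$. Write

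$$s=\sum_{j\in J}x_j,\quad R_1=R-\sum_{j\in J}x_j\eta_j,\quad\mu_1(\theta')=E^*R_1,\quad H_1=\exp\Big(-\sum_{j\ge2,\,j\notin J}h_j(\theta'x_j)\Big).$$

We require:

1. $sz^*+\mu_1(\theta')=r$.
2. $[z^*-3b,z^*+3b]\subset(1-a,1-b]$ and $bs\le\alpha/2$.
3. $H_1\ge He^{-\alpha\theta/2}$.
4. If $J\neq\emptyset$, the event $A=\{|R_1-\mu_1(\theta')|\le bs\}$ has $P^*(A)\gtrsim1$.

For requirement 4 we use the following consequence of the Chebyshev and Berry–Esseen inequalities. Let $X_j$ be independent and centered, with total variance $\varsigma^2$. If $\varsigma\le w/2$ or $\sum E|X_j|^3\le w\varsigma^2/25$, then

$$P\big[|\textstyle\sum X_j|\le w\big]\ge\min\{3/4,\ w/(40\varsigma)\}.\tag{10}$$

We apply it to the centered terms $X_j$ of $R_1$, with $w=bs$. Note that $\varsigma\le|\bar x|$.

*Case $x_2\ge d$.* Take $J=\{2\}$, $\theta'=\theta$ and $b=\Delta/8$. Requirement 1 determines

$$1-z^*=1-m_2(\theta x_2)+(\Delta-u)/x_2\in[\Delta/2,\ \alpha+o(1)],$$

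which gives requirement 2. Requirement 3 holds because $H_1\ge H$.

Let $\omega=bd/50$. Only terms with $x_j>\omega$ can have $|X_j|>\omega$, and their number is $\lesssim1$. By Lemma II.6(b), each does so with probability at most $Ce^{-c\theta}$. Thus $\sum E|X_j|^3\le\omega\varsigma^2+o(1)$. If $\varsigma>w/2$, this is at most $w\varsigma^2/25$. So (10) gives requirement 4.

*Case $x_2<d$.* Take $z^*=1-a/2$ and $b=a/8$. If $|\bar x|^2/x_2^2$ is large enough for Lemma II.5(b) with $U=C(1+\theta)$, take $J=\emptyset$. Otherwise $x_2\gtrsim|\bar x|$, and we take $J=\{2,\dots,k+1\}$. These indices exist because $\mu(\theta)-\mu(0)\ge\alpha/2>kd$. In both cases $s\le kd$, and requirement 2 holds.

By Lemma II.6(c) and the choice of $d$,

$$\mu_1(-\theta)\le\mu(0)-2kd\le r-sz^*\le r\le\mu_1(\theta).$$

So some $\theta'\in[-\theta,\theta]$ satisfies requirement 1. If $\theta'\ge0$, then $H_1\ge H$. If $\theta'<0$, convexity of the $\Lambda_j$ gives

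$$\log H_1\ge-|\theta'|\big(\mu_1(0)-\mu_1(\theta')\big)\ge-2kd\theta\ge-\alpha\theta/2.$$

This is requirement 3. When $J\ne\emptyset$, we have $|X_j|\le s/k\le w/25$ and $w\gtrsim\varsigma$. So (10) gives requirement 4.

*Conclusion when $J=\emptyset$.* Subtract a multiple of $R-r$ to make $Z$ uncorrelated with $R$ under $P^*$. This leaves $Q_Z(r)$ and $E^*Z$ unchanged. It does not shorten the gradient, which was orthogonal to $\bar x$. Lemma II.5(b) gives $Q_Z(r)\gtrsim H_1\|Z\|^2$.

*Conclusion when $J\ne\emptyset$.* Let $\Pi$ be the projection onto $\{R=r\}$ that subtracts $(R-r)/s$ from each coordinate in $J$. With $f=\prod_{j\ge2}f_j$, Fubini's theorem gives

$$Q_Z(r)=\frac1{4bs}\int_{|R-r|\le2bs}Z(\Pi z)^2f(\Pi z)\,dz.$$

For $z\in A$ in the support of $P^*$, we have $|R-r|\le2bs$. The moved coordinates then lie in $[z^*-3b,z^*+3b]$, where $f_j\ge\rho(b)$. So $f(\Pi z)$ is at least $cH_1e^{-\theta bs}$ times the density of $P^*$ at $z$. Hence

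$$Q_Z(r)\ge cHe^{-\alpha\theta}E^*[\hat Z^2;A],\qquad\hat Z=Z\circ\Pi.$$

The function $\hat Z$ differs from $Z$ by a multiple of $R-r$. It has the same $P^*$-mean, and its gradient $\hat v$ is at least as long. If $\hat v\ne0$, Lemma II.5(a) shows that its density under $P^*$ is $\lesssim1/|\hat v|$. Since $P^*(A)\gtrsim1$, it follows that $E^*[\hat Z^2;A]\gtrsim|\hat v|^2$. Moreover,

$$|E^*\hat Z|\,P^*(A)\le E^*[\hat Z^2;A]^{1/2}+|\hat v|.$$

Together these give $E^*[\hat Z^2;A]\gtrsim\|Z\|^2$. ∎

### C. Completing the Proof of Proposition IV.1

Taking $Z=1$ in (9) gives $g^S(t)>0$. Now let $G_Y^S(t)=0$. Write $Y=Z+\ell(R-r_0)$, where $\ell$ is an affine function on $\mathbb R$, $EZ=0$, and the gradient $w$ of $Z$ is orthogonal to $\bar x$. Replacing $Y$ by $-Y$ if necessary, assume $\ell$ is nondecreasing.

On $\{R=r_0+u\}$ we have $Y=Z+\ell(u)$. So (8) and (9) hold for $Q_Y$, with $|w|^2+\ell(u)^2$ in place of $\|Z\|^2$. Put $e_0=\Delta/2$ and

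$$\Gamma^2=|w|^2+\int_{[0,e_0]}\ell^2\,dF.$$

By (9) and $F(e_0)\ge\rho(e_0)$,

$$\int_{[0,a)}Q_Y(r_0+u)\,dF(u)\gtrsim He^{-\alpha\theta}\Gamma^2.\tag{11}$$

Next we bound $\ell$ in terms of $\Gamma$. For $u\ge0$, (8) and Cauchy–Schwarz give $g(r_0+u)\lesssim He^{\alpha\theta}$ and $|G_Z(r_0+u)|\lesssim He^{\alpha\theta}|w|$.

The negative part $\ell_-$ is nonincreasing. So $F(u)\ell_-(u)^2\le\Gamma^2$ for $0\le u\le e_0$. It follows that $\ell_-(e_0/2)\le C\Gamma$ and that $F\ell_-\le C\Gamma$ on $[0,1]$.

Since $G_Y=G_Z+\ell g$, the condition $G_Y^S(t)=0$ in (7) yields

$$\int F(u)\ell_+(u)g(r_0+u)\,du\lesssim He^{\alpha\theta}\Gamma.$$

Restrict this integral to $[3e_0/4,e_0]$ and use (9) for $g$. We obtain

$$-C\Gamma\le\ell(e_0/2)\le\ell(3e_0/4)\lesssim e^{2\alpha\theta}\Gamma.$$

As $\ell$ is affine, $|\ell|\lesssim e^{2\alpha\theta}\Gamma$ on $[0,1]$. By (8) and $a=10\alpha$,

$$\int_{[a,1]}Q_Y(r_0+u)\,|dF|(u)\lesssim He^{(\alpha-a)\theta}e^{4\alpha\theta}\Gamma^2=He^{-5\alpha\theta}\Gamma^2.$$

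For large $\theta$ this is at most the left side of (11). So (7) gives (6). This proves Proposition IV.1 and completes the proof of Theorem II.2. ∎

### D. Proof of Theorem II.3

By reflection, assume that no version of $f$ is nonincreasing near $1$. Let $\bar F(t)=P[\eta_1>t]$ and $Z=\eta_2-\eta_3$.

Suppose that $\bar F(t)\le E\bar F(t-sZ)$ for all $s$ and all $t$ above some $t_0<1$. Convolve with a smooth nonnegative kernel and expand to second order in $s$. Since $EZ=0$, this shows that $\bar F$ is convex on $(t_0,\infty)$, a contradiction.

Hence there are $t<1$ arbitrarily close to $1$, and $s$, with

$$\pi((1,s,-s),t)<\pi((1,0,0),t).$$

Choose a rational $\epsilon$ between these two values. For small $\delta$, the points $((1,s,-s),t)$ and $((1,-s,s),t)$ lie in $\mathcal C_{(1-\delta)\epsilon}$, while their midpoint is outside $\mathcal C_\epsilon$. This proves (a).

For (b), the function $\psi(s)=q_\epsilon(1,s,-s)$ is even and continuous, and takes some value $b_0<\psi(0)$. Let $s_1$ be the least positive $s$ with $\psi(s)\le b_0$. Choose a rational $b$ with $b_0<b<\min_{|s|\le0.6s_1}\psi(s)$. Then choose a rational $s_0\in[s_1,1.2s_1]$ with $\psi(s_0)\le b$. The chance constraint $\psi(s)\le b$ admits $s=\pm s_0$ and excludes $|s|\le s_0/2$.

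Given a 3-CNF formula, introduce a decision $\xi_i\in[-s_0,s_0]$ with $\psi(\xi_i)\le b$ for each Boolean variable. Represent its literals by $\xi_i$ and $-\xi_i$. Require the three literals of each clause to sum to at least $-s_0$. A satisfying assignment gives a feasible point with $\xi_i=\pm s_0$. Conversely, three negative literals sum to less than $-3s_0/2$, so the signs of any feasible point satisfy the formula. ∎

## V. An Inventory Control Problem with QoS Constraints

Consider the $N$-period model of [1], with the addition of random yields. Inventory evolves as $I_{k+1}=I_k+r_ku_k-w_k$. The orders $u_k\ge0$ are fixed in advance, and the yields $r_k$ and demands $w_k$ are independent and bounded. We minimize $\sum_k(cu_k+hEI_{k+1})$, where $c$ and $h$ are unit costs, subject to the *Quality of Service (QoS)* constraints

$$P\Big[\sum_{j\le k}(w_j-r_ju_j)>I_1\Big]\le\epsilon,\qquad k=1,\dots,N.$$

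Each constraint has at most $2N$ random elements, with weights affine in the orders. Theorems II.1 and II.2 therefore apply row by row.

**Corollary V.1** *Let the rescaled yields and demands satisfy Assumption A, and fix $\delta$. For every $\epsilon\le1/2$ there is an LP of size $N^2(\log2N)^{O(1)}L^{O(1)}$ whose feasible plans meet every QoS constraint. Its optimal cost is at most that of any plan meeting them at level $(1-\delta)\epsilon$. Under Assumption B the same holds, with constants depending also on $a,V,\rho,\epsilon$, for all $\epsilon$ below a threshold independent of the horizon.*

## VI. Conclusions

For independent, bounded, symmetric log-concave data, we showed that an LP of nearly linear size enforces an individual chance constraint to any fixed relative accuracy in the risk. For a common density of bounded variation, we showed that this is possible at all small risk levels exactly when the density does not rise toward the ends of its range.

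These are structural results. The constants are large, and we have not estimated $\epsilon_0$, which our proof makes very small. We count variables and constraints with real coefficients, and do not analyze the bit complexity of building the LP. Whether the size in Theorem II.1 can be made polynomial in $1/\delta$ remains open.

## References

[1] I. Ch. Paschalidis and S.-C. Kang, "Robust linear optimization: On the benefits of distributional information and applications in inventory control," *Proc. 44th IEEE CDC-ECC*, 2005.

[2] A. Soyster, "Convex programming with set-inclusive constraints and applications to inexact linear programming," *Oper. Res.*, vol. 21, 1973.

[3] D. Bertsimas and M. Sim, "The price of robustness," *Oper. Res.*, vol. 52, 2004.

[4] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM J. Optim.*, vol. 17, 2006.

[5] G. Calafiore and M. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Math. Program.*, vol. 102, 2005.

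[6] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optim.*, vol. 19, 2008.

[7] D. Bertsimas, D. de Moor, D. den Hertog, and F. Donnini, "Decision-weighted limit theorems: Less conservative robust optimization," arXiv:2611.21944, 2026.

[8] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, 2001.

[9] C. Lagoa, X. Li, and M. Sznaier, "Probabilistically constrained linear programs and risk-adjusted controller design," *SIAM J. Optim.*, vol. 15, 2005.

[10] M. Meyer and S. Reisner, "A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces," *Geom. Dedicata*, vol. 37, 1991.

[11] R. Henrion and C. Strugarek, "Convexity of chance constraints with independent random variables," *Comput. Optim. Appl.*, vol. 41, 2008.

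[12] Y. Laguel, W. van Ackooij, J. Malick, and G. Matiussi Ramalho, "On the convexity of level-sets of probability functions," *J. Convex Anal.*, vol. 29, 2022.

[13] R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

[14] C. Daskalakis and C. Papadimitriou, "Sparse covers for sums of indicators," *Probab. Theory Related Fields*, vol. 162, 2015.

[15] A. De, "Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack," *Proc. SODA*, 2018.

[16] R. K. Martin, R. Rardin, and B. Campbell, "Polyhedral characterization of discrete dynamic programming," *Oper. Res.*, vol. 38, 1990.

[17] S. Bubeck and R. Eldan, "The entropic barrier: a simple and optimal universal self-concordant barrier," *Proc. COLT*, 2015.

[18] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.
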